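# A SHORT PROOF OF THE DISCOUNTED OPTIMALITY THEOREM FOR MARKOV CONTROL PROCESSES WITH 𝕂-INF-COMPACT COSTS AND WEAKLY CONTINUOUS TRANSITIONS

Claude

*Autonomous unpublished manuscript*

We revisit the theorem of Hernández-Lerma and Muñoz de Ozak on value iteration, the optimality equation and stationary optimal policies for discounted control processes on Borel spaces. An example shows that three of its four assertions are *false* under the printed hypotheses. We prove all four under the now standard corrected hypotheses: a nonnegative $\mathbb K$-inf-compact cost, a weakly continuous transition law, and a policy of finite cost. The proof is short and uses *no measurable selection theorem*, no analytic sets and no quoted result of dynamic programming. With Novikov's projection theorem, the same argument also works under the printed hypotheses whenever the value iteration functions are lower semicontinuous.

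## 1. INTRODUCTION

This paper concerns the main theorem of Hernández-Lerma and Muñoz de Ozak [8, Theorem 4.2] on discounted Markov control processes with unbounded costs and noncompact control sets. It asserts that value iteration converges to the optimal cost $V^*$, that $V^*$ is the least nonnegative lower semicontinuous solution of the optimality equation (OE), that a stationary optimal policy exists, and that a policy is optimal if its cost solves the OE and obeys a growth condition. We ask two questions:

1. Under which hypotheses are these assertions true?
2. How little is needed to prove them?

The first question arises because *the theorem cannot be proved as printed*. Its proof rests on a semicontinuity lemma, [8, Lemma 2.7 (a)], which was refuted in [11]. Example 5.1 below shows that the first three assertions themselves fail. We therefore use the correction due to Feinberg, Kasyanov and Zadoianchuk [5, 6], called $\mathbb K$-inf-compactness. It is exactly what the lemma needs in order to hold for all functions dominating the cost (see the Comments in § 2). None of the conclusions is weakened.

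Our main purpose is to answer the second question. The deep step in the usual proofs is the choice of a *measurable* minimizer. We break ties between minimizers with one explicit function on the control set. Measurability then follows by comparing two minimum functions, both already known to be semicontinuous. The rest of the proof consists of one subsequence argument and one conditional expectation.

The complete proof occupies §§ 2 to 4 (Lemma 2.4, Lemma 4.3 and Theorem 4.2). The last two sections are complements. In § 5 we give the counterexample, and show that the printed hypotheses do suffice if the value iteration functions are lower semicontinuous. In § 6 we deduce the optimality criteria of [8, Theorem 6.1] under the same corrected hypotheses.

**Related literature.** The corrected theorem is known [5, Theorem 4.1], and the proofs in [5] and [8] are the closest to ours. Light [10] gives a simple proof for bounded rewards, in which the existence of measurable selectors is a hypothesis. Detailed comparisons and credits are in the Comments that close the sections.

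**Notation.** A Borel space is a Borel subset of a Polish space, and measurability refers to Borel sets. We write l.s.c. for lower semicontinuous, $L(X)_+$ for the l.s.c. functions $X\to[0,\infty]$, and $I_B$ for the indicator of $B$.

## 2. THE CONTROL MODEL

The state space $X$ and the control set $A$ are Borel spaces. The controls available at $x$ form a nonempty set $A(x)$, and $\mathbb K:=\{(x,a)\mid a\in A(x)\}$ is Borel in $X\times A$. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and the cost $c:\mathbb K\to[0,\infty)$ is measurable. Let $\mathbb F$ be the set of measurable maps $f:X\to A$ whose graph lies in $\mathbb K$.

**Assumption 2.1.** (a) $c$ is l.s.c. on $\mathbb K$.

(b) $Q$ is weakly continuous: $\int u(y)\,Q(dy\mid x,a)$ is continuous on $\mathbb K$ whenever $u$ is bounded and continuous.

(c) If $(x_n,a_n)\in\mathbb K$, $x_n\to x$ in $X$, and $c(x_n,a_n)$ is bounded, then a subsequence of $\{a_n\}$ converges to a point of $A(x)$.

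Conditions (a) and (c) together are known as *$\mathbb K$-inf-compactness* [6, Lemma 2.5]. Applied with $x_n\equiv x$, they show that

$$\{a\in A(x)\mid c(x,a)\le r\}\ \text{ is compact for all } x\in X,\ r\in\mathbb R. \tag{2.1}$$

In place of (c), the paper [8] assumes (2.1) and lower semicontinuity of the multifunction $x\mapsto A(x)$. We never use the latter condition.

**Remark 2.2.** Every $u\in L(X)_+$ is the increasing limit of the bounded continuous functions $x\mapsto\min\{k,\ \inf_y[u(y)+k\,d(x,y)]\}$, where $d$ is the metric of $X$. By (b) and monotone convergence, $\int u(y)\,Q(dy\mid x,a)$ is therefore l.s.c. on $\mathbb K$.

**Example 2.3.** The motivating example of [8] is the linear regulator $x_{t+1}=\gamma x_t+\beta a_t+\xi_t$, with i.i.d. disturbances, $A(x)=\mathbb R^m$ and $c(x,a)=x'px+a'qa$. Here $p$ is nonnegative definite and $q$ is positive definite. Condition (a) is clear, (b) follows by dominated convergence, and (c) holds because a bound on $c(x,a)$ is a bound on $|a|$.

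Let $\mathcal G$ be the class of l.s.c. functions $g:\mathbb K\to[0,\infty]$ with $g\ge c$. For any function $g$ on $\mathbb K$, put

$$g^*(x):=\inf_{a\in A(x)}g(x,a).$$

**Lemma 2.4.** Suppose that Assumptions 2.1 (a), (c) hold, and let $g\in\mathcal G$.

(a) The infimum $g^*(x)$ is attained for every $x$, and $g^*\in L(X)_+$.

(b) If $g_n\in\mathcal G$ and $g_n\uparrow g$, then $g_n^*\uparrow g^*$.

(c) If $g^*$ is finite-valued, there is $f\in\mathbb F$ with $g(x,f(x))=g^*(x)$ for all $x$.

*Proof.* (a), (b). Let $g_n\uparrow g$ in $\mathcal G$ and $x_n\to x$. We claim that

$$g(x,a)\le r:=\liminf_n g_n^*(x_n)\quad\text{for some } a\in A(x). \tag{2.2}$$

We may suppose $r<\infty$. Along a subsequence, choose $a_n\in A(x_n)$ with $g_n(x_n,a_n)\to r$. Since $c\le g_n$, Assumption 2.1 (c) gives a further subsequence along which $a_n\to a\in A(x)$. Along it, for each fixed $m$,

$$g_m(x,a)\le\liminf_n g_m(x_n,a_n)\le\lim_n g_n(x_n,a_n)=r.$$

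Letting $m\to\infty$ proves (2.2).

The case $g_n\equiv g$ shows that $g^*$ is l.s.c. The case $x_n\equiv x$ gives $g^*(x)\le g(x,a)\le\lim g_n^*(x)\le g^*(x)$, which proves attainment and (b).

(c) Let $U_1,U_2,\dots$ be a base of open sets of $A$, and define

$$\varphi:=\sum_{k\ge1}3^{-k}I_{U_k}.$$

This function is l.s.c., and its $k$th ternary digit is $I_{U_k}$. That is,

$$U_k=\varphi^{-1}(D_k),\quad\text{where } D_k:=\{s\in\mathbb R\mid \lfloor 3^ks\rfloor\equiv1 \ (\mathrm{mod}\ 3)\}. \tag{2.3}$$

In particular, $\varphi$ is one-to-one. The set $A^*(x):=\{a\in A(x)\mid g(x,a)\le g^*(x)\}$ is nonempty by (a). It is compact, being closed in the set (2.1) with $r=g^*(x)$. Let $f(x)$ be the unique point of $A^*(x)$ at which $\varphi$ is least.

Fix $s\in\mathbb R$ and put $\tilde g(x,a):=g(x,a)+I_{\{\varphi>s\}}(a)$. The set $\{\varphi>s\}$ is open, so $\tilde g\in\mathcal G$ and its infimum is attained. Hence

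$$\varphi(f(x))\le s\iff \tilde g^{\,*}(x)=g^*(x), \tag{2.4}$$

because each side says that $\varphi\le s$ at some point of $A^*(x)$. Both functions on the right are l.s.c. by (a), so they agree on a Borel set. Thus $\varphi\circ f$ is measurable. By (2.3), each $f^{-1}(U_k)=(\varphi\circ f)^{-1}(D_k)$ is Borel, and so $f\in\mathbb F$. □

**Comments.** 1. Claim (2.2) merges two familiar subsequence arguments, those of [8, Lemma 2.7 (c)] and [5, Lemma 3.4]. Selecting the first point of a compact set in a lexicographic order is also an old idea; see [2, 3]. Up to a factor, $\varphi$ is Szpilrajn's characteristic function of a sequence of sets [16]. The saving comes from (2.4), which makes (c) a direct consequence of (a). No measurable multifunctions or successive approximations of $f$ are needed.

2. If $c$ is l.s.c. and satisfies (2.1), then Assumption 2.1 (c) is *necessary* for Lemma 2.4 (a). Indeed, suppose it fails for a sequence with $x_n\to x$ and $c(x_n,a_n)\le r$. By (2.1), only finitely many $x_n$ equal $x$; discard them. The remaining pairs $(x_n,a_n)$ have no cluster point in $\mathbb K$, so they form a closed subset $F$ of $\mathbb K$. Then $g:=c+(r+1)I_{\mathbb K\setminus F}$ belongs to $\mathcal G$, yet $g^*(x_n)\le r$ and $g^*(x)\ge r+1$.

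## 3. THE CONTROL PROBLEM

A *policy* $\pi=\{\pi_t\}$ draws the control $a_t$ from a stochastic kernel $\pi_t(\cdot\mid h_t)$ concentrated on $A(x_t)$, where $h_t=(x_0,a_0,\dots,a_{t-1},x_t)$. Each $f\in\mathbb F$ is identified with the *stationary* policy $a_t=f(x_t)$. Given $(h_t,a_t)$, the next state $x_{t+1}$ has law $Q(\cdot\mid x_t,a_t)$. We write $P_x^\pi$ and $\mathsf E_x^\pi$ for the law and expectation of this process when $x_0=x$.

**Performance criterion.** Fix $\alpha\in(0,1)$ and set

$$V(\pi,x):=\mathsf E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x).$$

A policy $\pi$ is *optimal* if $V(\pi,\cdot)=V^*$. When $\pi$ and $x$ are understood, the $n$-stage cost with a measurable terminal cost $u:X\to[0,\infty]$ is written

$$J_n(u):=\mathsf E_x^\pi\Big[\sum_{t=0}^{n-1}\alpha^tc(x_t,a_t)+\alpha^nu(x_n)\Big].$$

Thus $J_0(u)=u(x)$ and $J_n(0)\uparrow V(\pi,x)$.

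## 4. THE OPTIMALITY EQUATION

For measurable $u:X\to[0,\infty]$, define

$$Hu(x,a):=c(x,a)+\alpha\int u(y)\,Q(dy\mid x,a),\qquad Tu:=(Hu)^*.$$

The OE is the equation $u=Tu$. The *value iteration* functions are $v_0:=0$ and $v_{n+1}:=Tv_n$.

**Assumption 4.1.** Some policy has finite cost from every initial state.

**Theorem 4.2.** Under Assumptions 2.1 and 4.1, the following hold.

(a) $v_n\uparrow V^*$.

(b) $V^*$ belongs to $L(X)_+$ and is the least solution of the OE in that class.

(c) There is $f^*\in\mathbb F$ such that

$$V^*(x)=c(x,f^*(x))+\alpha\int V^*(y)\,Q(dy\mid x,f^*(x))\qquad\forall\,x. \tag{4.1}$$

A stationary policy is optimal if and only if it satisfies (4.1).

(d) Let $\pi^*$ be a policy whose cost $u:=V(\pi^*,\cdot)$ belongs to $L(X)_+$, solves the OE, and satisfies

$$\lim_{n\to\infty}\alpha^n\mathsf E_x^\pi u(x_n)=0\qquad\forall\,\pi,x. \tag{4.2}$$

Then $\pi^*$ is optimal.

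The proof uses the following one-step inequality, which requires neither assumption.

**Lemma 4.3.** If $u\ge0$ and $Tu$ are measurable, then $J_n(Tu)\le J_{n+1}(u)$ for all $\pi$, $x$ and $n$. Equality holds if $\pi=f\in\mathbb F$ and $Hu(y,f(y))=Tu(y)$ for all $y$.

*Proof.* Conditioning on $(h_n,a_n)$ gives

$$J_{n+1}(u)=\mathsf E_x^\pi\Big[\sum_{t=0}^{n-1}\alpha^tc(x_t,a_t)+\alpha^nHu(x_n,a_n)\Big].$$

Now $Hu(x_n,a_n)\ge Tu(x_n)$, with equality in the stated case. □

**Proof of Theorem 4.2.** (a)–(c). If $u\in L(X)_+$, then $Hu\in\mathcal G$ by Remark 2.2, so $Tu\in L(X)_+$ by Lemma 2.4 (a). Since $T$ is monotone and $v_1\ge v_0$, the $v_n$ increase to some $v\in L(X)_+$. By monotone convergence $Hv_n\uparrow Hv$, and Lemma 2.4 (b) gives $v=Tv$. Any solution $u\in L(X)_+$ of the OE satisfies $u=T^nu\ge T^n0=v_n$, so $v$ is the least solution.

For every $\pi$ and $x$, Lemma 4.3 yields

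$$v_n(x)=J_0(v_n)\le J_1(v_{n-1})\le\dots\le J_n(0)\le V(\pi,x). \tag{4.3}$$

Hence $v\le V^*<\infty$. Lemma 2.4 (c), applied to $Hv$, now provides $f^*\in\mathbb F$ with $Hv(x,f^*(x))=v(x)$ for all $x$. Under any such policy, the equality case of Lemma 4.3 gives $J_n(0)\le J_n(v)=J_0(v)=v(x)$. Letting $n\to\infty$,

$$V(f^*,x)\le v(x)\le V^*(x)\le V(f^*,x).$$

This proves (a), (b), and all of (c) except the "only if" part. For that part, the Markov property gives, for every $f\in\mathbb F$,

$$V(f,x)=c(x,f(x))+\alpha\int V(f,y)\,Q(dy\mid x,f(x)),$$

which is (4.1) when $V(f,\cdot)=V^*$.

(d) Since $u=Tu$, Lemma 4.3 gives, for all $\pi$ and $x$,

$$u(x)=J_0(u)\le J_n(u)\le V(\pi,x)+\alpha^n\mathsf E_x^\pi u(x_n).$$

By (4.2), $V(\pi^*,x)\le V(\pi,x)$. □

**Comments.** 1. Comparing the limit of value iteration with the cost of a minimizing stationary policy is the classical method of negative dynamic programming [13, 15], and [8] follows it too. The proofs differ in what they rely on.

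- The proof in [8] quotes its lemma on semicontinuity and selection, as well as the finite-horizon dynamic programming theorem.
- The treatment in [5] obtains selectors from the Arsenin–Kunugui uniformization theorem. It takes the optimality equations and the characterization of stationary optimal policies from [1, Propositions 8.2, 9.8, 9.12], which rest on the theory of analytic sets.
- Here these results are replaced by (2.4) and Lemma 4.3. Only one selector is ever constructed, and minimality needs only the monotonicity of $T$.

2. In [5], $c$ may take the value $+\infty$, and $\mathbb F\neq\emptyset$ is assumed instead of Assumption 4.1. Our proof covers this setting too, since finiteness was used only in Lemma 2.4 (c). Construct $f$ as before on the Borel set $\{g^*<\infty\}$. Elsewhere every control is a minimizer, so any fixed member of $\mathbb F$ can be used.

## 5. THE ORIGINAL HYPOTHESES

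The hypotheses printed in [8] are Assumptions 2.1 (a), (b) and 4.1, condition (2.1), and lower semicontinuity of $x\mapsto A(x)$. The last condition means that if $x_n\to x$, then each $a\in A(x)$ is a limit of points $a_n\in A(x_n)$. Our proof of Theorem 4.2 (d) used no continuity or compactness, so that part is valid as printed. The other three parts are not.

**Example 5.1.** Let $\mathbb N_0:=\{0,1,\dots\}$ and $Y:=\{0\}\cup\{1/k\mid k=2,3,\dots\}$. Take $X:=\mathbb N_0\times Y\subset\mathbb R^2$ and $A:=\mathbb R$, with the following deterministic dynamics.

| State | Controls | Cost | Next state |
|---|---|---|---|
| $(0,y)$ | $Y$ | $0$ | $(1,a)$ |
| $(1,y)$ | $\mathbb N_0$ | $2\alpha^{-1}(1+a)\lvert 1-ay\rvert$ | $(2,y)$ |
| $(i,y)$, $i\ge2$ | $\{0\}$ | $\alpha^{-i}(1+1/i)$ if $y=1/i$, and $0$ otherwise | $(i+1,y)$ |

The cost and the next state are continuous on $\mathbb K$, because the first coordinate is discrete and each $1/i$ is isolated in $Y$. The multifunction $A(\cdot)$ is locally constant, hence l.s.c. Condition (2.1) holds because $Y$ is compact and $(1+a)|1-ay|\to\infty$ as $a\to\infty$, for each $y$. The policy $a\equiv0$ pays a nonzero cost at most twice, so Assumption 4.1 holds. Thus all the hypotheses of [8] are met.

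At $(1,1/k)$ the control $a=k$ is free, and one unavoidable cost falls due $k-1$ steps later. At $(1,0)$ the best control is $a=0$, and nothing is paid afterwards. Therefore

$$\alpha V^*(1,1/k)=1+1/k,\qquad \alpha V^*(1,0)=2.$$

So $V^*$ is not l.s.c. at $(1,0)$, and *part (b) fails*.

From $(0,y)$, the least total cost after a first control $a$ is $\alpha V^*(1,a)$. These numbers all exceed $1$ and have infimum $1$. Hence $V^*(0,y)=1$, and no policy, randomized or not, attains this value. So *part (c) fails*.

Finally, from $(0,y)$ the controls $1/k,k,0,0,\dots$ cost nothing during the first $k$ stages. The chain (4.3) is valid here, since every function on $X$ is measurable. Taking $k\ge n$ gives $v_n(0,y)=0$ for all $n$, whereas $V^*(0,y)=1$. So *part (a) fails*.

Just before stating their theorem, the authors of [8] infer from their Lemma 2.7 that each $v_n$ is l.s.c. Part (a) of the next result shows that it is enough to add this statement as a hypothesis.

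**Theorem 5.2.** Suppose that (2.1) and Assumption 4.1 hold.

(a) If $Q$ is weakly continuous and every $v_n$ is l.s.c., then all the conclusions of Theorem 4.2 hold.

(b) If instead $Q(B\mid x,\cdot)$ is continuous on $A(x)$ for every $x$ and every Borel set $B$, then they hold with $L(X)_+$ replaced by the class of measurable functions $X\to[0,\infty]$.

For this result only, we quote *Novikov's theorem* [9, Theorem 28.8]: if $X$ and $A$ are Borel spaces and all the $x$-sections of a Borel set $E\subset X\times A$ are compact, then the projection of $E$ on $X$ is Borel.

*Proof.* Let $\mathcal G'$ consist of the measurable functions $g\ge c$ on $\mathbb K$ that are l.s.c. in $a$ for each $x$. By (2.1), $c\in\mathcal G'$, and the proof of (2.2) with $x_n\equiv x$ applies to $\mathcal G'$. So infima are attained and Lemma 2.4 (b) holds in $\mathcal G'$.

For $g\in\mathcal G'$ and $r\in\mathbb R$, the set $\{g^*\le r\}$ is then the projection of the Borel set $\{g\le r\}$, whose sections are compact. Hence $g^*$ is measurable. The proof of Lemma 2.4 (c) used the semicontinuity of $g^*$ and $\tilde g^{\,*}$ only to know that they are measurable, so it also applies to $\mathcal G'$.

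The proof of Theorem 4.2 can now be repeated, provided that $Hv_n$ and $Hv$ belong to $\mathcal G'$, where $v=\sup_n v_n$. In case (a), the $v_n$ and their supremum lie in $L(X)_+$, and Remark 2.2 applies. In case (b), $Hu\in\mathcal G'$ for every measurable $u\ge0$, because $u$ is an increasing limit of simple functions. By induction the $v_n$ are measurable, and hence so is $v$. □

**Comments.** Example 5.1 combines two known effects: minimizers that escape to infinity, as in [11], and a cost that can be postponed beyond any finite horizon, as in [15]. Theorem 5.2 (b) is known; see [7, Theorem 4.2.3] and [4].

## 6. OTHER OPTIMALITY CRITERIA

Assume the hypotheses of Theorem 4.2, or of either part of Theorem 5.2. Define the discrepancy function $\Phi(x,a):=HV^*(x,a)-V^*(x)\ge0$, and put

$$M_n:=\sum_{t=0}^{n-1}\alpha^tc(x_t,a_t)+\alpha^nV^*(x_n),\qquad V^n(\pi,x):=\mathsf E_x^\pi\sum_{t=n}^\infty\alpha^{t-n}c(x_t,a_t).$$

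**Theorem 6.1.** Under these hypotheses, let $\pi$ have finite cost from every state. The following are equivalent.

(a) $\pi$ is optimal.

(b) $V^n(\pi,x)=\mathsf E_x^\pi V^*(x_n)$ for all $n,x$.

(c) $\mathsf E_x^\pi\Phi(x_n,a_n)=0$ for all $n,x$.

(d) $\{M_n\}$ is a $P_x^\pi$-martingale with respect to the histories $h_n$, for all $x$.

*Proof.* Lemma 4.3 gives $J_n(0)\le J_n(v_m)\le J_{n+m}(0)\le V(\pi,x)$. Letting $m\to\infty$, we get $J_n(0)\le\mathsf E_x^\pi M_n\le V(\pi,x)$. Moreover,

$$\mathsf E_x^\pi(M_{n+1}\mid h_n)=M_n+\alpha^n\,\mathsf E_x^\pi[\Phi(x_n,a_n)\mid h_n].$$

Thus $\{M_n\}$ is an integrable submartingale whose means increase from $V^*(x)$ to $V(\pi,x)$. Each of (a), (c) and (d) says that these means are constant in $n$ for every $x$. So does (b), since

$$V(\pi,x)-\mathsf E_x^\pi M_n=\alpha^n\big[V^n(\pi,x)-\mathsf E_x^\pi V^*(x_n)\big].\qquad\square$$

**Comments.** These are the criteria of [8, Theorem 6.1], where the proof quotes results of Schäl [14]. For the martingale criterion, see also Rieder [12].
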